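# Bandwidth Selection for Stratified Samples without Stratum Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what is lost in choosing the bandwidth of the weighted Gaussian kernel density estimator when a stratified sample is released with weights but without stratum labels. The benchmark is the smallest integrated mean squared error that any fixed bandwidth achieves under the actual design. We assume that the weights are of comparable size, that the population density is bounded and has $L^2$ norm bounded below, and that no stratum is much more dispersed than the average. The number of strata is arbitrary and no smoothness is required.

In this setting the usual asymptotically optimal bandwidth and ordinary cross-validation can both miss the benchmark by a power of the sample size. We give a rule, using only observations and weights, whose error in large samples is at most 21 times the benchmark. No estimator that ignores the labels can guarantee an asymptotic factor below $2+\sqrt2$. With labels and at least two observations per stratum, the factor tends to one. Without the condition on dispersion, the upper bounds hold with an added term $n^{-1+\delta}$ for any $\delta>0$, and the exponent $-1$ cannot be improved.

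Keywords: *kernel density estimation, bandwidth selection, fine stratification, oracle inequality*

JEL Classification: C14, C83

## 1 Introduction

Public survey files commonly report a weight for each observation and withhold its stratum. Breunig (2008) studies the weighted kernel density estimator with this situation in mind, and singles out designs with many small strata as the case of practical interest. He derives an asymptotically optimal window width, $h_{st}$, and implements it using the means and variances of the strata.

The variance approximation behind $h_{st}$ depends on the design only through the weights. It is accurate when the strata are wide relative to the window. When they are many and narrow, the true variance can be of smaller order and the window should shrink accordingly. Ben Abdellah et al. (2021) prove that such gains occur in stratified Monte Carlo sampling, and choose the window from a variance model fitted to simulation runs. A survey analyst has one sample, and without labels cannot measure the variation within strata.

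This paper asks whether the analyst can nevertheless obtain the gain from a stratification that he or she cannot see. We assume comparable weights, a bounded and not too diffuse population density, and comparable dispersion of the strata, as specified in (A1) and (A2) below. The answer in large samples is then yes, up to an absolute constant between $2+\sqrt2$ and 21. With labels and at least two observations per stratum, the constant is one.

For i.i.d. data, Stone (1984) proves that cross-validation is asymptotically optimal, and Goldenshluger and Lepski (2011) give oracle inequalities. Both rely on the size of the stochastic error being known or estimable. Bellhouse and Stafford (1999) and Buskirk and Lohr (2005) develop kernel estimation for complex surveys. We know of no earlier selector with a guarantee relative to the exact optimum of an unknown stratification.

Our rule combines three existing ideas: the self-consistent plug-in equation of Scott, Tapia and Thompson (1977), the comparison across scales of Lepski (1990), and the quasi-optimality criterion for inverse problems with unknown noise level. The optimality results for that criterion in Bauer and Reiß (2008) and Kindermann and Neubauer (2008) place regularity conditions on both noise and signal. Here the required regularity of the variance turns out to be automatic, and none is needed for the bias. Garg et al. (2023) show that labels and a second draw from each source matter when testing an average of discrete distributions. Their use of within-source pairs and of hidden concentrated sources has counterparts in Section 2.2.

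We first describe the model and an example in which $h_{st}$ fails. We then analyze the new rule, compare it with what labels allow, and examine the condition on dispersion.

## 2 Window Width Selection: Unlabelled Stratified Samples

Stratum $i=1,\dots,M$ has population share $\theta_i>0$ and density $g_i$. We draw $n_i\ge1$ observations from it, each with weight $\theta_i/n_i$, and all draws are independent. Number the observations $y_1,\dots,y_n$ and their weights $w_1,\dots,w_n$. The estimator of $f=\sum_i\theta_ig_i$ is

$$\hat f_h(y)=\sum_{j=1}^n w_jK_h(y-y_j),$$

where $K_h$ is the $N(0,h^2)$ density. Write $\|\cdot\|$ for the $L^2$ norm, $c_0=\|K_1\|^2=1/(2\sqrt\pi)$ and $\tau=\sum_jw_j^2$.

The loss is $L(h)=\|\hat f_h-f\|^2$. The integrated mean squared error is $R(h)=EL(h)$, and the benchmark is $R^*=\inf_{h>0}R(h)$.

Let $\phi$ be the characteristic function of $f$. Let $y_j'$ be an independent copy of $y_j$, put $z_j=y_j-y_j'$, and let $\nu=\sum_jw_j^2\,\mathrm{law}(z_j)$. Then $R=B+V$, with integrated squared bias and variance

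$$B(h)=\frac1{2\pi}\int(1-e^{-h^2t^2/2})^2|\phi(t)|^2dt,\qquad V(h)=\frac{c_0}{h}\int(1-e^{-z^2/4h^2})\,\nu(dz).\tag{1}$$

It follows that

$$B(h)\text{ and }h^3V(h)\text{ are nondecreasing, and }hV(h)\text{ is nonincreasing.}\tag{2}$$

Replacing $V$ by $c_0\tau/h$ and $B$ by $h^4\|f''\|^2/4$ gives Breunig's window width $h_{st}=(c_0\tau/\|f''\|^2)^{1/5}$.

The whole design, including $f$, may change with $n$. For a fixed constant $A$ we use the following conditions.

**(A1)** $A^{-1}\le nw_j\le A$ for all $j$, $f\le A$, and $\|f\|^2\ge A^{-1}$.

**(A2)** With $\bar\sigma^2=n^{-1}\sum_j\mathrm{Var}(y_j)<\infty$, we have $E\exp\{|y_j-Ey_j|/(A\bar\sigma)\}\le2$ for all $j$.

Condition (A2) does not restrict the size of $\bar\sigma$. It holds, for example, for normal strata with arbitrary means and standard deviations at most $A\bar\sigma/2$.

We treat two cases together. In **Case 1**, (A1) holds and $r=n^{-1+\delta}$ for a fixed $\delta\in(0,1)$. In **Case 2**, (A1) and (A2) hold and $r=0$. Unless a particular design is fixed, the positive constants $c,C$, the $o(\cdot)$ terms and the meaning of "large $n$" depend only on $A$ and, in Case 1, on $\delta$. Constants $C_p$ may also depend on $p$.

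**Lemma 1:** Under (A1):

(a) $\frac{c}{nh}\min\{1,(nh)^{-2}\}\le V(h)\le\frac C{nh}$. If (A2) also holds, then $V(h)\asymp\frac1{nh}\min\{1,\bar\sigma^2/h^2\}$.

(b) $B(h)\ge c\min\{1,h^4\}$.

(c) $R^*\ge cn^{-2}$, and some $h_0\in H=[n^{-2},n^{-1/6}]$ has $R(h_0)\le(1+o(1))R^*$.

**Proof:** (a) Use (1) and $1-e^{-x}\asymp\min\{1,x\}$. The density of $y_j$ is at most $f/w_j\le A^2n$, so $|z_j|\ge1/(4A^2n)$ with probability at least $1/2$. This gives the first statement. Under (A2), $z=z_j$ with a uniformly random index $j$ has $Ez^2=2\bar\sigma^2$ and $Ez^4\le C\bar\sigma^4$. The second moment gives the upper bound. The Paley–Zygmund inequality gives $P(z^2\ge\bar\sigma^2)\ge c$, and hence the lower bound.

(b) Since $|\phi|\le1$, the frequencies $|t|>\pi/(2A)$ contribute at least $1/(2A)$ to $\|f\|^2$. Now use (1).

(c) For the first claim, apply (b) when $h\ge n^{-1/2}$ and (a) otherwise. For the second, $h<n^{-2}$ gives $V(h)\ge cn$, whereas $R(n^{-1/6})\le C$. If $h>n^{-1/6}$, then $R(h)\ge B(n^{-1/6})=(1-o(1))R(n^{-1/6})$ by (a) and (b). ◇

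The following construction will be used three times. Let $q$ be a density on $[0,1]$ with distribution function $F$. Its *quantile strata* are the densities $K_\sigma(\cdot-\mu_i)$, where $F(\mu_i)=(i-\frac12)/M$. Let $\bar q$ be their average and $F_M$ the empirical distribution function of the $\mu_i$. Then $\bar q-K_\sigma*q=K_\sigma'*(F_M-F)$. Since $|F_M-F|\le1/(2M)$ and $F_M-F$ vanishes outside $[0,1]$,

$$\|(\bar q-K_\sigma*q)^{(k)}\|\le\frac{C}{M\sigma^{k+1}},\qquad k=0,2,\tag{3}$$

and the same bound holds in the supremum norm.

**Example.** Take $M=n/2$ equally weighted quantile strata of $b(y)=140y^3(1-y)^3$, $0\le y\le1$, with $n_i=2$ and $\sigma=n^{-3/10}$. By (3), (A1) and (A2) hold and $\|f''\|\to\|b''\|$. Lemma 1 and the bound $B(h)\le h^4\|f''\|^2/4$ give, for $h\le1$,

$$R(h)\asymp h^4+\frac1{nh}\min\{1,\sigma^2/h^2\}.$$

Thus $R^*\asymp n^{-32/35}$, while $R(h_{st})\asymp n^{-4/5}$. Even when the normal strata are completely known, $h_{st}$ loses a factor of order $n^{4/35}$.

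### 2.1 A rule that needs no labels

Put $\chi(x)=e^{-x}(1-4x+\frac43x^2)$ and

$$Q(h)=h^5\|\hat f_h''\|^2=\tfrac34c_0\sum_{j,l}w_jw_l\,\chi\!\left(\frac{(y_j-y_l)^2}{4h^2}\right).\tag{4}$$

The observations are almost surely distinct, so $Q$ extends to a positive continuous function on $[0,\infty)$, with $Q(0)=\frac34c_0\tau$. We choose the first window width at which $Q$ reaches $7/3$ times its running minimum:

$$\hat h=\inf\Big\{h>0:\ Q(h)\ge\tfrac73\min_{0\le u\le h}Q(u)\Big\}.\tag{5}$$

Since $Q(\infty)=\frac34c_0$, we have $0<\hat h<\infty$ whenever $\tau<3/7$, which holds for large $n$ under (A1).

We can write $EQ=Q_B+Q_V$, where, with $\psi=1-\chi$,

$$Q_B(h)=h^5\|K_h''*f\|^2,\qquad Q_V(h)=\tfrac34c_0\int\psi(z^2/4h^2)\,\nu(dz).$$

The next lemma shows that the variance term alone can never rise by the factor $7/3$, whatever the strata.

**Lemma 2:** For every design with $f\in L^2$, $Q_B(h)\le4hB(h)$ and $Q_V(h)\le4hV(h)$. Moreover, for $0<h'\le h$,

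$$\tfrac73Q_V(h')-Q_V(h)\ge0.3\,h'V(h').\tag{6}$$

**Proof:** The first bound follows from Plancherel's formula and $u^2e^{-u^2/2}\le2(1-e^{-u^2/2})$. The second follows from $\psi(x)\le1-e^{-x}+4xe^{-x}\le5(1-e^{-x})$.

For (6) it suffices to show that $\frac73\psi(x')-\psi(x)\ge0.4(1-e^{-x'})$ for $0\le x\le x'$. The derivative $\psi'(x)=e^{-x}(5-\frac{20}3x+\frac43x^2)$ vanishes at $x_\pm=(5\pm\sqrt{10})/2$. So $\psi$ increases from 0 to $\psi(x_-)=1.618\ldots$, decreases to $\psi(x_+)=0.883\ldots$, and then increases to 1.

If $x'>x_-$, the left side is at least $\frac73(0.88)-1.62>0.4$. If $x'\le x_-$, it is at least $\frac43\psi(x')\ge\frac43(1-e^{-x'})$. ◇

Protection against oversmoothing holds sample by sample.

**Lemma 3:** If $0<h\le\hat h<\infty$, then $\|\hat f_{\hat h}-\hat f_h\|^2\le\frac{28}{9}Q(h)/h$.

**Proof:** Let $U(s)=\|\hat f_{\sqrt s}\|^2=\frac1{2\pi}\int e^{-st^2}|\sum_jw_je^{\mathrm ity_j}|^2dt$. Then

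$$U''(s)=s^{-5/2}Q(\sqrt s).\tag{7}$$

With $s_1=h^2$ and $s_2=\hat h^2$,

$$\|\hat f_{\hat h}-\hat f_h\|^2=U(s_1)+U(s_2)-2U\!\left(\tfrac{s_1+s_2}2\right)=\int_{s_1}^{s_2}\min\{s-s_1,s_2-s\}\,U''(s)\,ds.$$

By (5), $Q(\sqrt s)\le\frac73Q(h)$ on this range. Finally, $\int_{s_1}^\infty(s-s_1)s^{-5/2}ds=4/(3h)$. ◇

We also need the random fluctuations to be small relative to the true risk, which may be much smaller than under simple random sampling. Put $\Lambda(h)=R(h)+r$. Let $\gamma=\min\{\delta,1/10\}$ in Case 1 and $\gamma=1/10$ in Case 2, and set $\varepsilon=n^{-\gamma/4}$.

**Lemma 4:** In either case there is an event $G$ with $P(G^c)\le Cn^{-30}$ on which, for all $h\in[n^{-20},n^{-1/6}]$,

$$|L(h)-R(h)|\le\varepsilon\Lambda(h),\qquad|Q(h)-EQ(h)|\le\varepsilon h\Lambda(h).$$

**Proof:** *Step 1.* Fix $h\in[n^{-21},n^{-1/6}]$ and define

$$\xi_j=w_j\{K_h(\cdot-y_j)-EK_h(\cdot-y_j)\},\qquad \kappa=\sup_{\|a\|=1}\sum_jE\langle a,\xi_j\rangle^2,$$

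$$d_j=w_j^2\|K_h(\cdot-y_j)-K_h(\cdot-y_j')\|^2=\frac{2c_0w_j^2}h(1-e^{-z_j^2/4h^2}),\qquad S_p=\sum_jEd_j^p.$$

Then $S_1=2V$, and $\sum_jE\|\xi_j\|^{2p}\le S_p$ by Jensen's inequality. We claim that for integers $p\ge1$,

$$\kappa\le Cn^{-\gamma}\Lambda,\qquad S_p\le C_pn^{-\gamma(p-1)}\Lambda^p.\tag{8}$$

For $\|a\|=1$ put $a_h=K_h*a$. The sum defining $\kappa$ is $\sum_jw_j^2\,\mathrm{Var}\,a_h(y_j)\le\frac An\int a_h^2f$, so $\kappa\le A^2/n$.

In Case 1 this proves the first half of (8). Also $d_j\le C/(n^2h)$. This is at most $C/n=Cn^{-\delta}r$ if $h\ge1/n$, and at most $CV/n$ if $h<1/n$, by Lemma 1. Hence $S_p\le2V(Cn^{-\gamma}\Lambda)^{p-1}$.

In Case 2, (A2) and Lemma 1 give $Ed_j^p\le C_p(V/n)^p$, which proves the second half of (8). If $\bar\sigma\ge h$, then $\kappa\le A^2/n\le ChV$. If $\bar\sigma<h$, put $\rho=\bar\sigma\log^2n$ and use

$$2\,\mathrm{Var}\,a_h(y_j)=E\{a_h(y_j)-a_h(y_j')\}^2\le\rho\,E\!\int_{-\rho}^{\rho}a_h'(y_j+u)^2du+\|a_h'\|_\infty^2\,E[z_j^2;|z_j|>\rho].$$

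Here $\|a_h'\|^2\le Ch^{-2}$ and $\|a_h'\|_\infty^2\le Ch^{-3}$. By (A2), the last expectation is at most $C\bar\sigma^2e^{-c\log^2n}\le C\bar\sigma^2h$. Multiplying by $w_j^2\le Aw_j/n$, summing, and using $f\le A$ gives

$$\kappa\le C\rho^2/(nh^2)\le C(\log n)^4hV.$$

Since $h\le n^{-1/6}$, (8) follows.

*Step 2.* We use Rosenthal's inequality: independent centered variables in a separable Hilbert space satisfy

$$E\Big\|\sum X_j\Big\|^{2p}\le C_p\Big\{\Big(\sum E\|X_j\|^2\Big)^p+\sum E\|X_j\|^{2p}\Big\}$$

(see Pinelis, 1994). For $Z_J=\sum_{j\in J}\xi_j$ and any fixed $a$, this and (8) give

$$E\langle a,Z_J\rangle^{2p}\le C_p\|a\|^{2p}n^{-\gamma(p-1)}\Lambda^p,\qquad E\|Z_J\|^{2p}\le C_p\Lambda^p.\tag{9}$$

Let $X=\|v+\sum_j\xi_j\|^2$, where $v$ is fixed and $\|v\|^2\le4\Lambda$. The standard decoupling identity gives

$$X-EX=2\Big\langle v,\sum_j\xi_j\Big\rangle+\frac4{2^n}\sum_{J\subset\{1,\dots,n\}}\langle Z_J,Z_{J^c}\rangle+\sum_j(\|\xi_j\|^2-E\|\xi_j\|^2).$$

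Apply (9) to the first term. Apply it also to each $\langle Z_J,Z_{J^c}\rangle$, conditionally on $Z_{J^c}$, and use convexity for the average over $J$. The last term has $2p$-th moment at most $C_p(S_2^p+S_{2p})$ by Rosenthal's inequality. Therefore

$$E|X-EX|^{2p}\le C_pn^{-\gamma(p-1)}\Lambda^{2p}.\tag{10}$$

Taking $v=K_h*f-f$ gives (10) for $X=L(h)$.

Next, $h^2\hat f_h''=T\hat f_{h/\sqrt2}$, where the Fourier multiplier $T$ has symbol $-h^2t^2e^{-h^2t^2/4}$ and norm $4/e$. By (2), $\Lambda(h/\sqrt2)\le2^{3/2}\Lambda(h)$. So the centered summands of $h^2\hat f_h''$ obey the same bounds as the $\xi_j$, up to constants. The mean of $h^2\hat f_h''$ has squared norm at most $4B(h)$ by Lemma 2. Hence (10) also holds for $X=Q(h)/h$.

*Step 3.* Markov's inequality gives $P(|X-EX|>\varepsilon\Lambda/2)\le C_pn^{\gamma-\gamma p/2}$. Take a union bound over a grid of spacing $n^{-43}$, with $p$ large enough to give total probability at most $Cn^{-30}$.

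By their Fourier representations, $L(h)$, $Q(h)/h$ and their expectations have derivatives bounded by $Ch^{-2}\le Cn^{40}$. Between grid points they change by at most $Cn^{-3}$, which is $o(\varepsilon R^*)$ by Lemma 1. ◇

**Proposition 1:** For large $n$, every design satisfying (A1) and (A2) has

$$E\|\hat f_{\hat h}-f\|^2\le21R^*.$$

For each $\delta\in(0,1)$ and large $n$, every design satisfying (A1) has $E\|\hat f_{\hat h}-f\|^2\le21R^*+n^{-1+\delta}$.

**Proof:** *Very small windows.* Let $\Delta$ be the second smallest of the distances $|y_j-y_l|$, $j<l$. Each observation has density at most $A^2n$. Successive conditioning shows that two given distinct pairs both have distance at most $x$ with probability at most $(2A^2nx)^2$. Thus $P(\Delta\le x)\le Cn^6x^2$, and $E\Delta^{-3/2}\le Cn^{9/2}$.

For $h\le\Delta/n$, all pairs but at most one have argument at least $n^2/4$ in (4). Hence

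$$|Q(h)-\tfrac34c_0\tau|\le Cn^{-2},\qquad 0\le h\le\Delta/n.\tag{11}$$

Since $\tau\ge1/n$, this forces $\hat h\ge\Delta/n$ for large $n$. Consequently $L(\hat h)\le\|\hat f_{\hat h}\|^2+\|f\|^2\le c_0n/\Delta+A$.

Let $G'=G\cap\{\Delta\ge n^{-19}\}$, so that $P(G'^c)\le Cn^{-30}$. Hölder's inequality gives

$$E[L(\hat h);G'^c]\le Cn^4\cdot n^{-10}=o(R^*).\tag{12}$$

From now on we work on $G'$, with $h_0$ as in Lemma 1.

*The case $\hat h\ge h_0$.* Lemmas 2 and 4 give $Q(h_0)/h_0\le4\{R(h_0)+\varepsilon\Lambda(h_0)\}$. By Lemma 3 and the triangle inequality,

$$L(\hat h)\le\Big(1+\tfrac{\sqrt{112}}3\Big)^2\{R(h_0)+\varepsilon\Lambda(h_0)\}\le20.5\,\{R(h_0)+\varepsilon\Lambda(h_0)\}.$$

*The case $\hat h<h_0$.* By continuity, $\frac73Q(u)\le Q(\hat h)$ for some $u\in[0,\hat h]$. Put $h'=\max\{u,n^{-20}\}\le\hat h$. Then

$$\tfrac73Q(h')\le Q(\hat h)+\varepsilon h'V(h').$$

This is immediate if $h'=u$. Otherwise it follows from (11), because $h'V(h')\ge c/n$.

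Apply Lemma 4 at $h'$ and $\hat h$, discard $Q_B(h')\ge0$, and use Lemma 2. This gives

$$0.3\,h'V(h')\le4\hat hB(\hat h)+\tfrac{10}3\varepsilon h'\Lambda(h')+\varepsilon\hat h\Lambda(\hat h).$$

By (2), both $h'\Lambda(h')$ and $\hat h\Lambda(\hat h)$ are at most $h'V(h')+\hat hB(\hat h)+\hat hr$. Since also $\hat hV(\hat h)\le h'V(h')$, we obtain

$$(0.3-5\varepsilon)V(\hat h)\le(4+5\varepsilon)B(\hat h)+5\varepsilon r.$$

For large $n$ this yields $R(\hat h)\le15B(\hat h)+C\varepsilon r\le15R(h_0)+C\varepsilon r$. Lemma 4 then gives $L(\hat h)\le16R(h_0)+C\varepsilon r$.

Combining these bounds with (12), we have $EL(\hat h)\le(20.5+o(1))R^*+o(r)$. ◇

The threshold $7/3$ exceeds the largest possible rise of the variance term, $\psi(x_-)/\psi(x_+)\approx1.83$. It also equals $1+\|K_1\|^2/\|K_1''\|^2$, which makes the rule asymptotically exact in the classical setting.

**Corollary 1:** Let $M$, the $\theta_i$ and the $g_i$ be fixed, let $f''\in L^2$, and let each $n_i/n$ stay bounded away from zero. Then $\hat h/h_{st}\to1$ in probability and $EL(\hat h)/R^*\to1$.

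**Proof:** Here $f$ and the $g_i$ are bounded, so (A1) holds and $\nu$ has a density bounded by $C\tau$. Hence $hV(h)=c_0\tau(1+O(h))$ and $Q_V(h)=\frac34c_0\tau(1+O(h))$. Dominated convergence gives $B(h)\sim h^4\|f''\|^2/4$ and $Q_B(h)\sim h^5\|f''\|^2$ as $h\to0$. By Lemma 1(c), $R^*\sim R(h_{st})\asymp n^{-4/5}$.

Take Case 1 with $\delta=1/10$, so that $r=o(R^*)$. On $G'$, Lemma 4 and (11) give

$$Q(h)=(1+o(1))\,c_0\tau\{\tfrac34+(h/h_{st})^5\}$$

uniformly for $h\le n^{-1/6}$. Since $\frac73\cdot\frac34=\frac34+1$, we have $\hat h\sim h_{st}$ and $L(\hat h)\sim R^*$ uniformly on $G'$. Now use (12). ◇

### 2.2 The value of the labels

Suppose now that labels are available and every $n_i\ge2$. In stratum $i$, form $k_i=\lfloor n_i/2\rfloor$ disjoint pairs without looking at the values. An unbiased estimator of $V(h)$ is

$$\hat V(h)=\frac{c_0}h\sum_{i=1}^M\frac{\theta_i^2}{n_ik_i}\sum_{\text{pairs }(j,l)\text{ in }i}\big(1-e^{-(y_j-y_l)^2/4h^2}\big).$$

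Let $\tilde h$ minimize over $H$ the criterion

$$CV(h)=\|\hat f_h\|^2-2\|\hat f_{h/\sqrt2}\|^2+2\hat V(h/\sqrt2).$$

**Proposition 2:** Suppose all $n_i\ge2$. Under (A1) and (A2), $EL(\tilde h)\le(1+o(1))R^*$. Under (A1) alone, the same holds with $n^{-1+\delta}$ added to the right side.

**Proof:** Since $\|K_{h/\sqrt2}*f\|^2=\langle K_h*f,f\rangle$, we have $E\,CV(h)=R(h)-\|f\|^2$.

The summands of $\hat V$ are independent. Each is distributed as a multiple, at most $3/2$, of a different $d_j$. So Rosenthal's inequality and (8) give (10) for $X=\hat V(h)$. Also $|\hat V'(h)|\le Ch^{-2}$. By Step 3 of Lemma 4, we may therefore add the bound $|\hat V-V|\le\varepsilon\Lambda$ to the definition of $G$.

Take $h_1<h_2$ in $H$ and put $\bar\Lambda=\Lambda(h_1)+\Lambda(h_2)$. By (2), $\Lambda\le3\bar\Lambda$ on $[h_1/\sqrt2,h_2]$. The first two terms of $CV(\sqrt s)$ are $W(s)=U(s)-2U(s/2)$, and $W'(s)=\int_{s/2}^sU''$. On $G$, (7) therefore gives $|W'(s)-EW'(s)|\le3\varepsilon\bar\Lambda/s$ for $h_1^2\le s\le h_2^2$. Integrating, and adding the errors in $\hat V$,

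$$|(CV-E\,CV)(h_2)-(CV-E\,CV)(h_1)|\le C\varepsilon(\log n)\{\Lambda(h_1)+\Lambda(h_2)\}.\tag{13}$$

Apply (13) to $\tilde h$ and $h_0$. On $G$, this shows that $R(\tilde h)$, and hence $L(\tilde h)$, is at most $(1+o(1))R^*+o(r)$. Off $G$ we have $L(\tilde h)\le c_0n^2+A$, which contributes $o(R^*)$. ◇

Ordinary least squares cross-validation uses $\|\hat f_h\|^2-2\sum_{j\ne l}w_jw_lK_h(y_j-y_l)$. This is $CV$ with $\hat V(h)$ replaced by $c_0\tau/h$, so it also satisfies (13). Its expectation plus $\|f\|^2$ is $R(h)+2\int K_h\,d\nu$, which in the Example has order $h^4+1/(nh)$. On $G$, its minimizer over $H$ therefore has order $n^{-1/5}$, and it loses the same factor $n^{4/35}$ as $h_{st}$.

We next show that some loss is unavoidable without labels, even when every stratum is large. Call an estimator *label-free* if it depends only on the unordered collection of pairs $(y_j,w_j)$. It need not be a kernel estimator.

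**Proposition 3:** There is an absolute constant $A$ such that every sequence of label-free estimators $\tilde f$ satisfies

$$\liminf_{n\to\infty}\ \sup\frac{E\|\tilde f-f\|^2}{R^*}\ge2+\sqrt2,$$

where the supremum is over designs satisfying (A1) and (A2) with equal weights and all $n_i\ge n^{1/10}/2$.

**Proof:** The idea is that a simple random sample is also a proportional stratified sample from a slightly different population.

Let $g_1,\dots,g_M$ be the quantile strata of the uniform density $u$ on $[0,1]$, with $M=\lfloor n^{9/10}\rfloor$ and $\sigma=n^{-3/5}$. Let $f_0$ be their average. Design 0 has a single stratum with density $f_0$, and satisfies (A1) and (A2) with an absolute constant. By (3) and $\|K_h*u-u\|^2\le Ch$, its integrated squared bias is $B_0(h)\le C(h+n^{-3/5})$. Hence $R_0^*\le Cn^{-1/2}$.

Generate the sample of design 0 by first choosing a component $g_i$ uniformly for each observation, and let $\mathbf n=(n_i)$ be the counts. Given $\mathbf n$, the unordered sample is that of the stratified design with $\theta_i=n_i/n$. This design has weights $1/n$ and target $f_{\mathbf n}=\sum_i(n_i/n)g_i$.

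Let $\mathcal E$ be the event that every $n_i$ lies in $[n/(2M),2n/M]$. Chernoff's bound gives $P(\mathcal E^c)\le2Me^{-n/(8M)}$. On $\mathcal E$ we have $f_0/2\le f_{\mathbf n}\le2f_0$, so design $\mathbf n$ belongs to the stated class.

The function $f_{\mathbf n}$ is an average of $n$ i.i.d. translates of $K_\sigma$ with mean $f_0$. Put $D=c_0/(n\sigma)=c_0n^{-2/5}$. Then $E\|f_{\mathbf n}-f_0\|^2=D-\|f_0\|^2/n$. Since $\|f_{\mathbf n}-f_0\|^2\le2c_0/\sigma$ always,

$$E[\|f_{\mathbf n}-f_0\|^2;\mathcal E]\sim D.\tag{14}$$

Moreover,

$$V_{\mathbf n}(h)=\tfrac1n(\|K_h\|^2-\|K_h*K_\sigma\|^2),\qquad EB_{\mathbf n}(h)\le B_0(h)+\tfrac1n\|K_h*K_\sigma-K_\sigma\|^2.$$

At $h=\sqrt2\sigma$ we have $\|K_h\|^2=\langle K_h*K_\sigma,K_\sigma\rangle=c_0/(\sqrt2\sigma)$ and $B_0(h)=o(D)$. Adding the two expressions gives

$$ER_{\mathbf n}^*\le(1-2^{-1/2}+o(1))D.\tag{15}$$

Let $\Gamma_n$ be the supremum in the statement. It suffices to consider those $n$ with $\Gamma_n\le4$. For these, design 0 gives $E\|\tilde f-f_0\|^2\le4R_0^*=o(D)$. By Minkowski's inequality and (14),

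$$(1-o(1))D\le E[\|\tilde f-f_{\mathbf n}\|^2;\mathcal E]\le\Gamma_n\,ER_{\mathbf n}^*.$$

The result follows from (15), since $(1-2^{-1/2})^{-1}=2+\sqrt2$. ◇

If each observation in these designs is declared to be its own stratum, the labels carry no information and the same proof applies. So the condition $n_i\ge2$ in Proposition 2 cannot be dropped.

The construction also shows that Proposition 1 has no analogue for histograms. Let $g_i$ be uniform on $((i-1)/M,i/M]$. In design 0 and in every design $\mathbf n$, some equal-bin histogram on $[0,1]$ then has zero error. But $E\|f_{\mathbf n}-f_0\|^2=(M-1)/n$, so every label-free estimator has risk at least $(\frac14-o(1))n^{-1/10}$ in one of these designs.

### 2.3 Strata of very unequal dispersion

Without (A2), most of the variance may come from one short interval. The familiar cost of pointwise adaptation (Lepski, 1990; Brown and Low, 1996) then appears, and their change-of-measure argument shows that an additive term is needed.

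**Proposition 4:** There is an absolute constant $A$ with the following property. For any $\delta>0$, any $C_1<\infty$ and all sufficiently large $n$, no estimator, even one using labels, satisfies

$$E\|\tilde f-f\|^2\le C_1R^*+n^{-1-\delta}$$

for every design that obeys (A1) and has all $n_i\ge2$.

**Proof:** We may assume $\delta\le0.03$. Put $\sigma=n^{-0.45}$, $\ell=n^{-0.27}$ and $\lambda^2=\frac\delta2\log n$. Choose an integer $m\in[n\ell-2,n\ell]$ with $n-m$ even, and let $\theta=m/n$. Let $u$ be the uniform density on $[\frac12,\frac12+\ell]$, and let $s$ equal $1$ and $-1$ on the two halves of that interval.

Designs $k=0,1$ have equal weights. One stratum has $m$ observations and density

$$g^{(k)}=K_\sigma*\{u(1+k\lambda m^{-1/2}s)\}.$$

The others are $(n-m)/2$ quantile strata of the density $(b-\theta u)/(1-\theta)$, each with two observations, where $b$ is as in the Example. By (3), both designs satisfy (A1). Their population densities have $D=\|f_1-f_0\|^2\sim\lambda^2/n$.

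From (1), (3) and $\|K_h*(us)-us\|^2\le Ch/\ell^2$,

$$R_k(h)\le C\left\{h^4+n^{-1.1}+\frac{kDh}{\ell}+\frac{\sigma^2}{nh^3}+\frac{\ell}{nh}\min\Big(1,\frac{\ell^2}{h^2}\Big)\right\}.$$

Taking $h=n^{-0.26}$ gives $R_0^*\le Cn^{-1.03}$. Taking $h=\ell/\lambda$ gives $R_1^*\le C\lambda/n=o(D)$.

Suppose that the stated bound holds, and let $\mathcal E=\{\|\tilde f-f_0\|^2\ge D/4\}$. Markov's inequality gives $P_0(\mathcal E)=O(n^{-\delta})$. Since $|g^{(1)}-g^{(0)}|\le\lambda m^{-1/2}g^{(0)}$, the likelihood ratio has second moment at most $(1+\lambda^2/m)^m\le n^{\delta/2}$ under design 0. The Cauchy–Schwarz inequality then gives $P_1(\mathcal E)\to0$.

Off $\mathcal E$ we have $\|\tilde f-f_1\|^2\ge D/4$. So the risk under design 1 is at least $(1-o(1))D/4$, whereas $C_1R_1^*+n^{-1-\delta}=o(D)$. This is a contradiction. ◇

## 3 Concluding Remarks

Under (A1) and (A2), withholding the stratum labels costs a bounded factor in large-sample integrated mean squared error, relative to the best Gaussian kernel window width. Ignoring the variance reduction from stratification can cost a power of $n$. Rule (5) avoids that loss without outside information on the strata, and with a fixed set of strata and a smooth density it is asymptotically equivalent to $h_{st}$.

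We have not determined the best constant, only that it lies in $[2+\sqrt2,21]$. Our guarantees are asymptotic, and we have not studied the rule at moderate sample sizes. The proofs use independent draws from continuous distributions, so clustered samples and rounded data would need separate treatment.
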